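# Minimax Optimal Estimation of Mean and Covariance Functions without Smoothness: Learning the Kernel from a Few Complete Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the mean and covariance of discretely observed functional data rely on smoothness to borrow strength across locations. We show that a small group of complete, noise-free curves can take the place of smoothness. We assume uniform sampling locations, fourth-moment conditions, and covariance eigenvalues of order at most $k^{-a}$, $a>1$, with arbitrary eigenfunctions. When $n_0\ge1$ of the $n$ curves are complete, we determine the minimax squared $L^2$ risk for both functions, up to constants, for all sampling frequencies of the other curves (at least two per curve for the covariance). The optimal estimators have no tuning parameter. If $n_0\le n/2$ and the other curves have $m$ noisy measurements each, the risk is of order $1/n$ exactly when $n_0\gtrsim\max\{n^{1/a},n/m^{a-1}\}$. When the mean also satisfies a source condition, no complete curve is needed, and we find its minimax rate for arbitrary sampling frequencies, for a class of kernels that includes the periodic Sobolev kernels. Linear estimators of the mean, including spectral regularization with any fixed kernel and weights, can miss these rates by a power of $n$.

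## 1. Introduction

In functional data analysis each observation is a random function, and most procedures start from estimates of its mean and covariance. When curves are recorded at few locations, a measurement at one location must inform the estimate at others. The usual link is smoothness, expressed through a kernel or basis chosen in advance. A study may, however, monitor a few subjects continuously while seeing the rest only at occasional visits. We show that the small group can supply the link, and we determine how large it must be.

To be precise, let $X_1,\dots,X_n$ be independent copies of a jointly measurable process $X$ on $T=[0,1]$, with mean $\mu_0$ and covariance $C_0$. Subject $i$ contributes the locations $t_{ij}$ and the responses

$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad 1\le j\le m_i. \tag{1.1}$$

The locations are i.i.d. uniform on $T$, the errors are i.i.d. with mean zero and variance $\sigma^2>0$, and curves, locations and errors are independent. We also allow $m_i=\infty$, meaning that $X_i$ itself is observed. Such a curve is called *complete*, and $n_0$ is the number of complete curves. The frequencies are deterministic and ordered so that $m_1\ge\dots\ge m_n\ge1$.

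**Existing works.** Rates for local smoothers, and the choice of subject weights, are studied in [11, 18, 19]. Cai and Yuan [2, 3] developed the minimax theory for Sobolev sample paths. For smoothness $s$ and a common frequency $m$, the mean is estimable at the parametric rate exactly when $m\gtrsim n^{1/(2s)}$.

Our starting point is the work of Gupta and Sriperumbudur [10]. They place source conditions on $\mu_0$ and $C_0$ instead of on the paths, and analyze spectral regularization with unequal $m_i$. For the mean they give the lower bound $n^{-1}+(nm_A)^{-2s/(2s+1)}$ on the squared error, where $m_A$ is the average frequency. Their upper bound matches it under conditions that include $n^{-1}\sum_i m_i^2\lesssim m_A^2$. This excludes designs in which a few subjects carry most of the measurements.

Later minimax results also rest on smoothness. Patilea and Saidi [12] treat the mean with bounded $m_i$. Yan and Yao [17] treat the covariance and its eigenfunctions with $m_i\asymp m$. Chang and Hu [4] show that a logarithm is necessary for a smooth covariance class when $m$ is bounded.

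Berrett [1] combines complete and incomplete samples of comparable sizes in fixed dimension, where the gain is a constant factor. Using complete records to interpolate incomplete ones is established practice in gappy reconstruction [7], ensemble Kalman filtering [6] and imputation from genetic reference panels [16]. Our estimators share that idea, and their estimated inverse-variance weights go back to Graybill and Deal [9]. We know of no earlier minimax theory for this use of complete curves in infinite dimensions.

### 1.1. Contributions

All results assume fourth-moment conditions and covariance eigenvalues $O(k^{-a})$ (Assumptions 1 and 2). The covariance results also assume $m_i\ge2$.

*(i)* With no smoothness assumption and $n_0\ge1$, the minimax risks for the mean and the covariance are, respectively, of order

$$\sum_{k\ge1}\frac1{\sum_i (m_i\wedge k^a)}+n_0^{-a}\qquad\text{and}\qquad\sum_{j,k\ge1}\frac1{\sum_i (m_i\wedge j^a)(m_i\wedge k^a)}+n_0^{-a}.$$

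The same tuning-free estimators attain them for every $a>1$ (Theorems 2.3, 2.5, 3.1 and 3.5).

*(ii)* We obtain a new phase transition. If $1\le n_0\le n/2$ and the other curves have $m$ measurements each, both risks are of order $1/n$ if and only if

$$n_0\gtrsim\max\{n^{1/a},\,n/m^{a-1}\}. \tag{1.2}$$

The complete curves alone give only $1/n_0$, and the sampled curves alone admit no uniformly consistent estimator.

*(iii)* If $n_0=o(n)$ exceeds (1.2) by a diverging factor, our estimators are within $o_p(n^{-1/2})$ of the sample mean and sample covariance of all $n$ underlying curves (Corollary 3.3).

*(iv)* Under a source condition on $\mu_0$ with any positive exponent, we find the minimax rate for the mean for every sequence $(m_i)$, including designs with no complete curve. Here the tuning depends on $a$ and the smoothness, and the lower bound needs a condition on the kernel (Assumption 4).

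*(v)* Every linear estimator of the mean is polynomially suboptimal for suitable designs, in both settings (Theorem 2.6). The kernel therefore has to be learned from the responses.

### 1.2. Organization

Section 2 treats the mean and Section 3 the covariance. Section 4 proves the main results, using lemmas from Appendices A–C.

### 1.3. Definitions and Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(T)$. Bivariate functions are identified with integral operators, so $\|\cdot\|_{\rm HS}$ is the norm of $L^2(T\times T)$. We use $x\wedge y=\min\{x,y\}$, $1/\infty=0$ and $m_A=n^{-1}\sum_im_i$. Constants in $\lesssim$ and $\asymp$ depend only on $\sigma$ and the quantities fixed in the assumptions. They never depend on $n$, $(m_i)$ or the dimension $K$ below.

A *two-group design* has $m_i=M$ for $i\le n_1$ and $m_i=m$ for $i>n_1$, where $1\le n_1\le n/2$, $m<\infty$ and $m\le M\le\infty$. If $M=\infty$, then $n_1=n_0$.

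## 2. Mean Estimation

For $f\in L^2(T)$, put

$$L_i(f)=\frac1{m_i}\sum_{j=1}^{m_i}Y_{ij}f(t_{ij})\quad(m_i<\infty),\qquad L_i(f)=\langle X_i,f\rangle\quad(m_i=\infty).$$

Each $L_i(f)$ is unbiased for $\langle\mu_0,f\rangle$. The best way to average them depends on how much the process varies in the direction $f$. We learn this from the most densely observed curves, working in a space $E_K$ with orthogonal projection $P_K$.

- **$K=\infty$**, available when $n_0\ge1$. Put $E_\infty=L^2(T)$, $q=\lfloor n_0/3\rfloor$, $\eta=0$, and $\tilde X_i=X_i$ for $i\le n_0$.
- **$K<\infty$.** Let $(\lambda_k,\psi_k)_{k\ge1}$ be the eigenpairs of the integral operator $\Lambda$ of a given Mercer kernel, with $\lambda_1\ge\lambda_2\ge\cdots$. Put $E_K=\operatorname{span}\{\psi_1,\dots,\psi_K\}$ and $\tilde X_i=\sum_{k\le K}L_i(\psi_k)\psi_k$. Let $q$ be the largest integer $l$ with $1\le l\le K\wedge(n/3)$ and $m_{3l}\ge Kl^{a-1}$, or $q=0$ if there is none. Put $\eta=(q+1)^{1-a}/K$.

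Set aside two pilot samples, $S=\{2,5,\dots,3q-1\}$ and $S'=\{3,6,\dots,3q\}$. The second is used only for the covariance. The set $I$ of remaining subjects contains every $i\equiv1\pmod 3$, so

$$\sum_{i\in I}y_i\ge\frac13\sum_{i=1}^ny_i\qquad\text{whenever }y_1\ge\dots\ge y_n\ge0. \tag{2.1}$$

The learned kernel is $\hat\Gamma=q^{-1}\sum_{i\in S}\tilde X_i\otimes\tilde X_i$, with $\hat\Gamma=0$ if $q=0$. Let $(\hat e_j)$ be an orthonormal basis of $E_K$ of eigenfunctions of $\hat\Gamma$, with eigenvalues $\hat\gamma_1\ge\hat\gamma_2\ge\cdots$. Put $x_j=\hat\gamma_j+\eta$. Define the filters

$$p_i(x)=\frac{m_ix}{1+m_ix},\qquad \omega(x)=\Big(\sum_{i\in I}p_i(x)\Big)^{-1},\qquad w_i(x)=\omega(x)p_i(x),$$

with $p_i\equiv1$ on $[0,\infty)$ when $m_i=\infty$. The estimator is

$$\hat\mu_K=\sum_j\Big(\sum_{i\in I}w_i(x_j)L_i(\hat e_j)\Big)\hat e_j. \tag{2.2}$$

It does not depend on the choice of eigenbasis. When $K=\infty$, only complete curves receive weight on the null space of $\hat\Gamma$. Thus $\hat\mu_\infty$ is the average of the complete curves in $I$, plus a correction in at most $q$ directions. In a two-group design the sampled curves receive total weight proportional to $x/(x+\lambda)$, with $\lambda=(n_0-2q)/(|I|m)$. This is a Tikhonov filter whose parameter is set by the design.

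**Assumption 1.** For constants $B>0$ and $\kappa\ge3$, $\sup_t\mathbb EX^4(t)\le B^2$ and $\mathbb E\langle X,f\rangle^4\le\kappa(\mathbb E\langle X,f\rangle^2)^2$ for all $f\in L^2(T)$.

**Assumption 2.** For constants $A>0$ and $a>1$, the $k$th largest eigenvalue of $C_0$ is at most $Ak^{-a}$.

**Assumption 3.** $\mu_0=\Lambda^\alpha h$ with $\|h\|\le R$, where $\alpha,R>0$ and $\lambda_k\lesssim k^{-b}$ for some $b>1$. We write $s=\alpha b$.

**Assumption 4.** There is a constant $c_0$ such that, for every power of two $K$, there are orthonormal functions $\varphi_1,\dots,\varphi_K$ with disjoint supports and $\sup_t|\varphi_l(t)|\le c_0\sqrt K$. Moreover, every $f$ in their span equals $\Lambda^\alpha h$ for some $h$ with $\|h\|\le c_0K^s\|f\|$.

Let $\mathcal P_a$ be the class of laws of $(X,\epsilon)$ satisfying Assumptions 1 and 2. Let $\mathcal P_{a,s}$ be the subclass satisfying Assumption 3.

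**Remark 2.1.** *(i)* Assumption 1 follows from the moment conditions of [10], and Assumption 3 is their source condition. We use no embedding condition.

*(ii)* The class $\mathcal P_a$ is invariant under measure-preserving rearrangements of $T$, so it imposes no smoothness. Brownian motion satisfies Assumption 2 with $a=2$.

*(iii)* Assumption 4 is used only for lower bounds over $\mathcal P_{a,s}$. It holds for every $\alpha>0$ when $(\psi_k)$ is the trigonometric basis and $\lambda_k\asymp k^{-b}$. Take $\varphi_l(t)=\sqrt K\varphi(Kt-l+1)$, with $\varphi\in C_c^\infty(0,1)$ of unit norm. For $f$ in the span and an integer $p\ge s$, we have $\|f\|_{H^p}\lesssim K^p\|f\|$. Hence $\|\Lambda^{-\alpha}f\|\lesssim\|f\|^{1-s/p}\|f\|_{H^p}^{s/p}\lesssim K^s\|f\|$.

Put $\Gamma=P_K\mathbb E[X\otimes X]P_K$ and $\tau_j=\langle\hat e_j,\Gamma\hat e_j\rangle$. The error $\hat\Gamma-\Gamma$ is typically of order $q^{-1/2}$, far larger than the accuracy we seek. We avoid it by bounding directly the variation of $X$ in the directions that $\hat\Gamma$ considers small. Let $\nu$ be the measure with mass $(q+1)^{1-a}$ at $\eta$, and mass $k^{-a}$ at $k^{-a}+\eta$ for each positive integer $k\le K$.

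**Proposition 2.2.** *Under Assumptions 1 and 2, uniformly over nonincreasing functions $g:[\eta,\infty)\to[0,\infty)$,*

$$\mathbb E\sum_j(x_j+\tau_j)\,g(x_j)\lesssim\int g\,d\nu .$$

The rates are expressed through

$$N_k=\sum_{i=1}^n(m_i\wedge k^a),\qquad \mathcal V_K=\sum_{k=1}^K\frac1{N_k},\qquad \mathcal U_K=\Big(\sum_{i=1}^n\Big(\frac{m_i}K\wedge i^{a-1}\Big)\Big)^{-1}.$$

**Theorem 2.3.** *If $n_0\ge1$, then*

$$\sup_{\mathcal P_a}\mathbb E\|\hat\mu_\infty-\mu_0\|^2\lesssim\mathcal V_\infty+n_0^{-a}.$$

*For every design and every $K<\infty$,*

$$\sup_{\mathcal P_{a,s}}\mathbb E\|\hat\mu_K-\mu_0\|^2\lesssim K^{-2s}+\mathcal V_K+\mathcal U_K .$$

The term $\mathcal V_K$ is the order of the variance of generalized least squares with known eigenfunctions and eigenvalues $k^{-a}$. The terms $\mathcal U_K$ and $n_0^{-a}$ are the price of learning the eigenfunctions.

**Corollary 2.4 (Two groups).** *In a two-group design, put $F=n_1^{-a}+n_1^{-1/a}(nm)^{-(a-1)/a}$. If $M=\infty$, then $\mathcal V_\infty+n_0^{-a}\asymp n^{-1}+F$. For every $M$,*

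$$\inf_{K<\infty}\{K^{-2s}+\mathcal V_K+\mathcal U_K\}\asymp\frac1n+(nm_A)^{-\frac{2s}{2s+1}}+\min\big\{(nm)^{-\frac{2s}{2s+1}},F\big\}.$$

The upper bounds cannot be improved for any design.

**Theorem 2.5.** *With the infimum taken over all estimators,*

$$\inf_{\tilde\mu}\sup_{\mathcal P_a}\mathbb E\|\tilde\mu-\mu_0\|^2\gtrsim\begin{cases}\mathcal V_\infty+n_0^{-a},&n_0\ge1,\\ 1,&n_0=0.\end{cases}$$

*Under Assumption 4,*

$$\inf_{\tilde\mu}\sup_{\mathcal P_{a,s}}\mathbb E\|\tilde\mu-\mu_0\|^2\gtrsim\inf_{K<\infty}\{K^{-2s}+\mathcal V_K+\mathcal U_K\}.$$

Call an estimator *linear* if, given the locations, it is an affine function of the responses and the complete curves. This covers local polynomial, series and spectral regularization estimators whose kernel, weights and tuning do not depend on the responses.

**Theorem 2.6.** *If $n_0\ge1$, every linear estimator $\tilde\mu$ satisfies $\sup_{\mathcal P_a}\mathbb E\|\tilde\mu-\mu_0\|^2\gtrsim1/n_0$. Under Assumption 4, in a two-group design, every linear estimator satisfies*

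$$\sup_{\mathcal P_{a,s}}\mathbb E\|\tilde\mu-\mu_0\|^2\gtrsim\min\big\{(nm)^{-\frac{2s}{2s+1}},1/n_1\big\}.$$

**Remark 2.7.** *(i)* Over $\mathcal P_a$, take $n_0\asymp m\asymp n^{1/a}$. The minimax risk is of order $n^{-1}$, while linear estimators cannot beat $n^{-1/a}$.

*(ii)* The gap also occurs with no complete curve, within the model of [10]. Take $a=2$, $s=1$, $n_1\asymp n^{4/5}$, $M\asymp n^{7/10}$ and $m\asymp n^{1/5}$. Under Assumption 4, the minimax risk is of order $n^{-1}$, while linear estimators cannot beat $n^{-4/5}$.

*(iii)* The first two terms in the display of Corollary 2.4 form the lower bound of [10]. The third term determines when that bound is attainable over $\mathcal P_{a,s}$.

## 3. Covariance Estimation

Throughout this section $m_n\ge2$. We use the off-diagonal statistics

$$Q_i(f,f')=\frac1{m_i(m_i-1)}\sum_{j\ne l}Y_{ij}Y_{il}f(t_{ij})f'(t_{il}),$$

as in [17], and put $Q_i(f,f')=\langle X_i,f\rangle\langle X_i,f'\rangle$ for complete curves. Construct $\hat e_k'$, $x_k'$ and $\tau'_k$ from the second pilot sample $S'$ as in Section 2. Define

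$$\omega(x,y)=\Big(\sum_{i\in I}p_i(x)p_i(y)\Big)^{-1},\qquad v_i(x,y)=\omega(x,y)\,p_i(x)p_i(y),$$

$$\tilde\Gamma=\sum_{j,k}\Big(\sum_{i\in I}v_i(x_j,x_k')\,Q_i(\hat e_j,\hat e_k')\Big)\hat e_j\otimes\hat e_k'.$$

The two bases are independent, so Proposition 2.2 can be applied in each argument. For $K=\infty$, $\tilde\Gamma$ is the average of $X_i\otimes X_i$ over the complete curves in $I$, plus at most $q^2$ correction terms.

### 3.1. A positive semidefinite estimator

Let $[\cdot]_+$ replace the negative eigenvalues of a self-adjoint operator by zero. Our estimator is

$$\hat C_K=\Big[\tfrac12(\tilde\Gamma+\tilde\Gamma^*)-\hat\mu_K\otimes\hat\mu_K\Big]_+ .$$

The projection also limits the effect of a large error in $\hat\mu_K$, so the measurement errors need only a finite variance. Put

$$N_{jk}=\sum_{i=1}^n(m_i\wedge j^a)(m_i\wedge k^a),\qquad\mathcal W_K=\sum_{j,k=1}^K\frac1{N_{jk}}.$$

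**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. If $n_0\ge1$, then*

$$\mathbb E\|\hat C_\infty-C_0\|_{\rm HS}^2\lesssim\mathcal W_\infty+n_0^{-a}.$$

*If $K<\infty$ and $q\ge1$, then*

$$\mathbb E\|\hat C_K-C_0\|_{\rm HS}^2\lesssim\|C_0-P_KC_0P_K\|_{\rm HS}^2+\mathcal W_K+q^{-a}.$$

**Corollary 3.2 (Two groups).** *In a two-group design with $M=\infty$,*

$$\mathcal W_\infty+n_0^{-a}\asymp\frac1n+F+F',\qquad F'=n_0^{-1/a}(nm^2)^{-(a-1)/a}\log\frac{nm^2}{n_0}.$$

*Each of $n^{-1}+F$ and $n^{-1}+F+F'$ is of order $1/n$ if and only if (1.2) holds.*

Let $\bar X$ and $\bar C=n^{-1}\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X)$ be the sample mean and covariance of all $n$ curves, most of which are not observed completely.

**Corollary 3.3 (Equivalence to complete observation).** *Fix a law in $\mathcal P_a$. Consider two-group designs with $M=\infty$ such that*

$$n_0/n\to0\qquad\text{and}\qquad n_0/\max\{n^{1/a},n/m^{a-1}\}\to\infty.$$

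*Then $\|\hat\mu_\infty-\bar X\|+\|\hat C_\infty-\bar C\|_{\rm HS}=o_p(n^{-1/2})$. In particular, the estimators obey the same central limit theorems in $L^2$ as $\bar X$ and $\bar C$.*

**Remark 3.4.** If $C_0$ has any positive smoothness, sufficiently dense noisy curves can replace complete ones. Suppose $\|C_0-P_KC_0P_K\|_{\rm HS}\lesssim K^{-s_1}$ for some $s_1>0$, as under the covariance source condition of [10]. Take a two-group design with $n_1\ge3$, $K\ge\max\{n_1,n^{1/(2s_1)}\}$ and $M\ge Kn_1^{a-1}$.

Then $q\ge\lfloor n_1/3\rfloor$. For $j,k\le n_1$, $N_{jk}$ has the same value as when $M=\infty$. The other terms of $\mathcal W_K$ are at most $n_1^{-1}(j^{-a}+M^{-1})(k^{-a}+M^{-1})$, and they sum to $O(n_1^{-a})$. Hence $\hat C_K$ has risk $O(n^{-1}+F+F')$, with $n_1$ in place of $n_0$. We claim only an upper bound in this case.

Over $\mathcal P_a$, the first bound of Theorem 3.1 is optimal, including the logarithm in $F'$.

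**Theorem 3.5.** *With the infimum taken over all estimators,*

$$\inf_{\tilde C}\sup_{\mathcal P_a}\mathbb E\|\tilde C-C_0\|_{\rm HS}^2\gtrsim\begin{cases}\mathcal W_\infty+n_0^{-a},&n_0\ge1,\\1,&n_0=0.\end{cases}$$

## 4. Proofs

### 4.1. Proof of Proposition 2.2

We first show that, for all $\lambda\ge0$,

$$H(\lambda):=\mathbb E\sum_j(\hat\gamma_j+\tau_j)\mathbf 1\{\hat\gamma_j\le\lambda\}\lesssim(\lambda\wedge1)^{1-1/a}+(q+1)^{1-a}. \tag{4.1}$$

By (A.1) and (A.2), $H(\lambda)\le\mathbb E\operatorname{tr}\hat\Gamma+\operatorname{tr}\Gamma\lesssim1$. This settles the cases $q=0$ and $\lambda\ge1$.

Let $q\ge1$ and $0<\lambda<1$, and put $r=\lceil\lambda^{-1/a}\rceil$. Let $\Pi$ project onto the orthogonal complement in $E_K$ of the $r\wedge K$ leading eigenfunctions of $\Gamma$. Ky Fan's principle gives $\sum_{j>r}\hat\gamma_j\le\operatorname{tr}(\Pi\hat\Gamma)$. Therefore, by (A.1) and (A.2),

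$$\mathbb E\sum_j\hat\gamma_j\mathbf 1\{\hat\gamma_j\le\lambda\}\le r\lambda+\mathbb E\operatorname{tr}(\Pi\hat\Gamma)\lesssim r\lambda+r^{1-a}+q^{1-a}\lesssim\lambda^{1-1/a}+q^{1-a}.$$

Since $\mathbf 1\{x\le\lambda\}\le2\lambda/(x+\lambda)$, Lemma A.2 gives

$$\mathbb E\sum_j\tau_j\mathbf 1\{\hat\gamma_j\le\lambda\}\le2\lambda\,\mathbb E\operatorname{tr}\big(\Gamma(\hat\Gamma+\lambda)^{-1}\big)\lesssim\lambda^{1-1/a}+q^{1-a}.$$

The case $\lambda=0$ follows by monotonicity, which proves (4.1).

Let $\nu^*$ have mass $(q+1)^{1-a}$ at $0$ and mass $k^{-a}$ at $k^{-a}$ for every $k\ge1$. Then (4.1) implies $H(\lambda)\lesssim\nu^*([0,\lambda])$. Each nonempty level set $\{x\ge0:g(x+\eta)>y\}$ is an increasing union of intervals $[0,\lambda]$. Integrating over $y$ gives

$$\mathbb E\sum_j(\hat\gamma_j+\tau_j)g(x_j)\lesssim(q+1)^{1-a}g(\eta)+\sum_{k\ge1}k^{-a}g(k^{-a}+\eta).$$

For $K=\infty$ this is the claim. For $K<\infty$, the terms with $k>K$ sum to $O((q+1)^{1-a}g(\eta))$, because $q\le K$. Finally, $\sum_j\eta g(x_j)\le K\eta g(\eta)=(q+1)^{1-a}g(\eta)$. ∎

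### 4.2. Proof of Theorem 2.3

Let $\bar X_I=|I|^{-1}\sum_{i\in I}X_i$ and $g(x)=\omega(x)-1/|I|$. The function $g$ is nonnegative and nonincreasing. Condition on the pilot samples. The $j$th coefficient of $\hat\mu_K-P_K\bar X_I$ is

$$\sum_{i\in I}\Big(w_i(x_j)-\frac1{|I|}\Big)\langle X_i-\mu_0,\hat e_j\rangle+\sum_{i\in I}w_i(x_j)\big(L_i(\hat e_j)-\langle X_i,\hat e_j\rangle\big).$$

All summands are centered and uncorrelated. We have the identity

$$p_i(x)/m_i=x(1-p_i(x)). \tag{4.2}$$

By Lemmas A.1 and C.1, the coefficient therefore has second moment at most $\tau_jg(x_j)+(B+\sigma^2)x_jg(x_j)$. Proposition 2.2 yields

$$\mathbb E\|\hat\mu_K-P_K\bar X_I\|^2\lesssim\sum_{k\le K}k^{-a}g(k^{-a})+(q+1)^{1-a}\omega(\eta). \tag{4.3}$$

For $x>0$ we have $p_i(x)/x\ge\frac12(m_i\wedge x^{-1})$. Thus (2.1) gives

$$x\,\omega(x)\le\frac6{\sum_{i=1}^n(m_i\wedge x^{-1})}. \tag{4.4}$$

Also $\mathbb E\|\bar X_I-\mu_0\|^2\le3B/n=3B/N_1$. Hence

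$$\mathbb E\|\hat\mu_K-P_K\mu_0\|^2\lesssim\mathcal V_K+(q+1)^{1-a}\omega(\eta). \tag{4.5}$$

*Case 1: $K=\infty$.* Here $\omega(0)=1/(n_0-2q)\le3/n_0$ and $q+1\ge n_0/3$. The last term of (4.5) is therefore $O(n_0^{-a})$.

*Case 2: $K<\infty$.* Assumption 3 gives $\|\mu_0-P_K\mu_0\|^2\le R^2\lambda_{K+1}^{2\alpha}\lesssim K^{-2s}$. By (4.4),

$$(q+1)^{1-a}\omega(\eta)=K\eta\,\omega(\eta)\le6\Big(\sum_{i=1}^n\Big(\frac{m_i}K\wedge(q+1)^{a-1}\Big)\Big)^{-1}. \tag{4.6}$$

If $q=K$, this is at most $6K/N_K\le6\mathcal V_K$. If $q<K$, the maximality of $q$ implies $m_i/K<(q+1)^{a-1}$ whenever $3(q+1)\le i\le n$. So for every $i$,

$$\frac{m_i}K\wedge i^{a-1}\le3^{a-1}\Big(\frac{m_i}K\wedge(q+1)^{a-1}\Big),$$

and (4.6) is $O(\mathcal U_K)$. ∎

### 4.3. Proof of Corollary 2.4

We use the relations $(x+y)^{-1}\asymp x^{-1}\wedge y^{-1}$ and $x\wedge(y+z)\asymp(x\wedge y)+(x\wedge z)$. Note that $nm_A\asymp n_1M+nm$. Checking the ranges $k^a\le m$, $m<k^a\le M$ and $k^a>M$ in turn gives

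$$\frac1{N_k}\asymp\frac{k^{-a}}n+\Big(\frac{k^{-a}}{n_1}\wedge\frac1{nm}\Big)+\frac1{nm_A}.$$

By Lemma C.2, the middle term sums over $k\le K$ to a quantity of order

$$\frac K{nm}\wedge\big(n_1^{-1/a}(nm)^{-(a-1)/a}\big).$$

Taking $M=K=\infty$ proves the first claim.

For $K<\infty$, summing over each group gives

$$\mathcal U_K^{-1}\asymp\Big(\frac{n_1M}K\wedge n_1^a\Big)+\Big(\frac{nm}K\wedge n^a\Big).$$

Since $n^{-a}\le n^{-1}$, it follows that

$$\mathcal V_K+\mathcal U_K\asymp\frac1n+\frac K{nm_A}+\Big(\frac K{nm}\wedge F\Big).$$

Add $K^{-2s}$ and minimize over $K$ in each branch of the minimum. ∎

### 4.4. Proof of Theorem 2.5

Take $N(0,\sigma^2)$ errors, and let $K$ be a power of two. We treat $\mathcal P_a$ as the case $s=0$. There is then no source condition to check, and we let $\varphi_1,\dots,\varphi_K$ be the Haar wavelets with supports of length $1/K$.

A Gaussian process with $\sup_t\mathbb EX^2(t)\le B/\sqrt3$ satisfies Assumption 1. Below, $c_*\in(0,\sigma]$ is a sufficiently small constant.

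*Step 1: known covariance.* For orthonormal functions $e_k$, independent standard normal $Z_k$, positive $\xi_k$ and signs $\varsigma_k$, consider

$$X=c_*\sum_{k\le K}\big(\varsigma_k\delta_k+\sqrt{\xi_k}\,Z_k\big)e_k. \tag{4.7}$$

The Kullback–Leibler divergence between two data laws that differ only in $\varsigma_k$ is at most

$$2\delta_k^2\sum_{i=1}^n(m_i\wedge\xi_k^{-1}). \tag{4.8}$$

Indeed, a complete curve contributes $2\delta_k^2/\xi_k$. A sampled curve contributes $2c_*^2\delta_k^2\,\mathbb E[\mathbf e^\top\Sigma^{-1}\mathbf e]$, where $\mathbf e=(e_k(t_{ij}))_j$ and $\Sigma$ is the covariance matrix of its responses given the locations. Since $\Sigma\succeq\sigma^2\mathrm{Id}$ and $\Sigma\succeq c_*^2\xi_k\mathbf e\mathbf e^\top$,

$$\mathbf e^\top\Sigma^{-1}\mathbf e\le\frac{|\mathbf e|^2}{\sigma^2}\wedge\frac1{c_*^2\xi_k}. \tag{4.9}$$

Now $\mathbb E|\mathbf e|^2=m_i$ gives (4.8).

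Obtain $(e_k)$ by applying the discrete Haar transform to $(\varphi_l)$. Then $|e_1|\le c_0$. For each $h\ge0$, the functions $e_k$ with $2^h<k\le2^{h+1}$ have disjoint supports and are bounded by $c_02^{h/2}$. As $a>1$, it follows that $\sup_t\sum_kk^{-a/2}|e_k(t)|\lesssim1$.

Put $\xi_k=k^{-a}$ and $\mathcal V_K'=\sum_{k\le K}(N_k+k^a)^{-1}$. Take $\delta_k^2=\varrho/(N_k+k^a)$, with $\varrho\in(0,1]$ chosen so that $\sum_k\delta_k^2=K^{-2s}\wedge\mathcal V_K'$. Then $\delta_k\le k^{-a/2}$, so $\sup_t\mathbb EX^2(t)\lesssim c_*^2$. Also $\|\mu_0\|\le c_*K^{-s}$. All these laws therefore belong to the class, and (4.8) is at most $2$. Lemma C.3 bounds the minimax risk below by a multiple of

$$K^{-2s}\wedge\mathcal V_K'. \tag{4.10}$$

*Step 2: unknown eigenfunctions.* The indices with $m_i\ge Ki^{a-1}$ form a possibly empty segment $\{1,\dots,r\}$, which contains all complete curves. Put $N=\sum_{i>r}m_i$ and $J=2r+2$. Consider

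$$X_i=\sum_{l\le K}(\theta_l+u_l^\top Z_i)\varphi_l,\qquad Z_i\sim N(0,\mathrm{Id}_J), \tag{4.11}$$

with $\theta_l\in[-\delta,\delta]$ and $u_l\in[-\delta',\delta']^J$, where

$$K\delta^2=c_*^2\min\{K^{-2s},J^{-a},K/N\},\qquad K\delta'^2=c_*^2J^{-a}.$$

The covariance has rank at most $J$ and trace at most $c_*^2J^{1-a}$. For $k\le J$, its $k$th eigenvalue is thus at most $c_*^2J^{1-a}/k\le c_*^2k^{-a}$. Moreover, $\mathbb EX^2(t)\le2c_0^2c_*^2$ and $\|\mu_0\|\le c_*K^{-s}$. So these laws belong to the class.

Let $\vartheta$ collect all the parameters. Give the variables $\theta_l/\delta$ and the coordinates of $u_l/\delta'$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density is $C^1$ on $\mathbb R$ and has Fisher information $\pi^2$.

We apply the van Trees argument [8] along a direction that leaves the first $r$ curves unchanged. Let $\mathbf Z$ have rows $Z_1^\top,\dots,Z_r^\top$, and put $v=\mathbf Z^\top(\mathbf Z\mathbf Z^\top)^{-1}\mathbf 1$, with $v=0$ if $r=0$. Then $v^\top Z_i=1$ for $i\le r$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E|v|^2=r/(J-r-1)\le1$.

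Let $\mathcal G$ be generated by all the $Z_i$, all the locations, and the errors of the first $r$ subjects. Given $\mathcal G$, let $\mathsf p(\vartheta,y)$ be the joint density of $\vartheta$ and the responses $y$ of the subjects $i>r$. Fix $l$ and put

$$D=\partial_{\theta_l}-v^\top\nabla_{u_l}.$$

For an estimator $\tilde\mu$, let $\tilde\theta_l$ be $\langle\tilde\mu,\varphi_l\rangle$ truncated to $[-\delta,\delta]$. Given $\mathcal G$ and $y$, it depends on $\vartheta$ only through $X_1,\dots,X_r$. It is therefore constant along lines in the direction $D$. Integration by parts along these lines gives $\iint(\tilde\theta_l-\theta_l)\,D\mathsf p=1$. By Cauchy–Schwarz,

$$\mathbb E(\tilde\theta_l-\theta_l)^2\ge1/\mathbb E(D\log\mathsf p)^2.$$

The prior and likelihood scores are orthogonal, so

$$\mathbb E(D\log\mathsf p)^2=\frac{\pi^2}{\delta^2}+\frac{\pi^2\,\mathbb E|v|^2}{\delta'^2}+\frac1{\sigma^2}\sum_{i>r}m_i\,\mathbb E(1-v^\top Z_i)^2\le\frac{2\pi^2}{\delta^2}+\frac{2N}{\sigma^2}\le\frac{22}{\delta^2}.$$

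Summing over $l$ shows that the Bayes risk is at least $K\delta^2/22$.

Now $\mathcal U_K^{-1}=\sum_{i\le r}i^{a-1}+N/K\ge r^a/a+N/K$. Thus $K/N\ge\mathcal U_K$. If $r\ge1$, then $J^{-a}\gtrsim\mathcal U_K$, and if $r=0$, then $J^{-a}\gtrsim K^{-2s}$. The minimax risk is therefore at least a multiple of

$$K^{-2s}\wedge\mathcal U_K. \tag{4.12}$$

*Step 3: conclusion.* If $m_1\ge k^a$, then $1/N_k\le2/(N_k+k^a)$. Otherwise $N_k=\sum_im_i$, and these terms add up to at most $K/\sum_im_i\le\mathcal U_K$. Hence $\mathcal V_K\le2\mathcal V_K'+\mathcal U_K$. By (4.10) and (4.12), the minimax risk is at least a multiple of $K^{-2s}\wedge(\mathcal V_K+\mathcal U_K)$.

For $s=0$, let $K\to\infty$. If $n_0=0$, then $\mathcal U_K\to\infty$. If $n_0\ge1$, then $\mathcal V_\infty\lesssim1$ and $\mathcal U_K\to(\sum_{i\le n_0}i^{a-1})^{-1}\ge n_0^{-a}$. This proves the first claim.

For $s>0$, take the smallest power of two $K$ with $K^{-2s}\le\mathcal V_K+\mathcal U_K$. The lower bound is then of order $K^{-2s}$. If $K>1$, evaluating at $K/2$ shows that the infimum in the theorem is at most $2(K/2)^{-2s}$. If $K=1$, that infimum is at most $1+2/n\le3$. ∎

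### 4.5. Proof of Theorem 2.6

Keep the conventions of Section 4.4. Put $\delta^2=K^{-2s-1}\wedge(\sum_i(m_i\wedge K))^{-1}$. For sign vectors $\varsigma,\varsigma'$ and a single standard normal $Z$, the process

$$X=c_*\sum_{l\le K}\big(\varsigma_l\delta+K^{-1/2}\varsigma_l'Z\big)\varphi_l$$

has a covariance of rank one with eigenvalue $c_*^2$. It also satisfies $\mathbb EX^2(t)\le2c_0^2c_*^2$ and $\|\mu_0\|\le c_*K^{-s}$, so its law belongs to the class.

For a fixed mean, the risk of a linear estimator is an affine function of the covariance matrix of the coefficients of $X$. The average of that matrix over $\varsigma'$ is $c_*^2K^{-1}\mathrm{Id}$. Hence the average risk over $\varsigma'$ equals the risk under (4.7) with $e_l=\varphi_l$, $\xi_l=1/K$ and $\delta_l=\delta$. By (4.8) and Lemma C.3, the maximal risk is at least a multiple of

$$K\delta^2=K^{-2s}\wedge\frac K{\sum_i(m_i\wedge K)}.$$

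For $s=0$, let $K\to\infty$. For $s>0$, use $\sum_i(m_i\wedge K)\le n_1K+nm$ and take $K\asymp(nm)^{1/(2s+1)}$. ∎

### 4.6. Proof of Theorem 3.1

*Step 1: the second-moment operator.* Put $\bar\Gamma_I=|I|^{-1}\sum_{i\in I}P_KX_i\otimes P_KX_i$ and $g(x,y)=\omega(x,y)-1/|I|$. Condition on both pilot samples and fix $j,k$. Abbreviate

$$v_i=v_i(x_j,x_k'),\qquad \chi_i=\langle X_i,\hat e_j\rangle\langle X_i,\hat e_k'\rangle,\qquad z_i=p_i(x_j)p_i(x_k').$$

The $(j,k)$ coefficient of $\tilde\Gamma-\bar\Gamma_I$ is a sum of centered, uncorrelated terms:

$$\sum_{i\in I}\Big(v_i-\frac1{|I|}\Big)(\chi_i-\mathbb E\chi_i)+\sum_{i\in I}v_i\big(Q_i(\hat e_j,\hat e_k')-\chi_i\big).$$

Assumption 1 gives $\operatorname{Var}\chi_i\le\kappa\tau_j\tau_k'$. Both $1-p_i(x_j)$ and $1-p_i(x_k')$ are at most $1-z_i$, so (4.2) gives

$$z_i\Big(\frac{\tau_j+\tau_k'}{m_i}+\frac1{m_i^2}\Big)\le(\tau_jx_k'+\tau_k'x_j+x_jx_k')(1-z_i).$$

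By Lemmas B.1 and C.1, the second moment of the coefficient is at most a multiple of $(x_j+\tau_j)(x_k'+\tau_k')\,g(x_j,x_k')$.

The function $g$ is nonincreasing in each argument, and the pilot samples are independent. Applying Proposition 2.2 to each sample in turn gives

$$\mathbb E\|\tilde\Gamma-\bar\Gamma_I\|_{\rm HS}^2\lesssim\iint g\,d\nu\,d\nu.$$

In both cases of the theorem, $\omega(\eta)\le\omega(\eta,\eta)\lesssim1/(q+1)$. For $K=\infty$, this holds because $I$ contains at least $\max\{q,1\}$ complete curves. For $K<\infty$, $I$ contains $q\ge1$ subjects with $m_i\eta\ge2^{1-a}$. Since $\nu$ has bounded mass,

$$\mathbb E\|\tilde\Gamma-\bar\Gamma_I\|_{\rm HS}^2\lesssim\sum_{j,k\le K}(jk)^{-a}g(j^{-a},k^{-a})+(q+1)^{-a}. \tag{4.13}$$

As in (4.4), $(jk)^{-a}\omega(j^{-a},k^{-a})\le12/N_{jk}$. Also $\mathbb E\|\bar\Gamma_I-\Gamma\|_{\rm HS}^2\le3B^2/n$. Since $N_{1k}=N_k$, we have $1/n\le\mathcal V_K\le\mathcal W_K$. Together with (4.5), this yields

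$$\mathbb E\|\tilde\Gamma-\Gamma\|_{\rm HS}^2+\mathbb E\|\hat\mu_K-P_K\mu_0\|^2\lesssim\mathcal W_K+(q+1)^{-a}. \tag{4.14}$$

*Step 2: centering.* Put $C=P_KC_0P_K=\Gamma-P_K\mu_0\otimes P_K\mu_0$ and $\Delta=\|\hat\mu_K-P_K\mu_0\|$. The map $[\cdot]_+$ is the Hilbert–Schmidt projection onto a closed convex cone containing $C$, so it is a contraction. Hence

$$\|\hat C_K-C\|_{\rm HS}\le\|\tilde\Gamma-\Gamma\|_{\rm HS}+\Delta(2\sqrt B+\Delta).$$

Since $[-\hat\mu_K\otimes\hat\mu_K]_+=0$, contractivity also gives $\|\hat C_K\|_{\rm HS}\le\|\tilde\Gamma\|_{\rm HS}$. Therefore

$$\|\hat C_K-C\|_{\rm HS}\le\|\tilde\Gamma-\Gamma\|_{\rm HS}+2B.$$

Use the first bound when $\Delta\le\sqrt B$ and the second otherwise. In either case,

$$\|\hat C_K-C\|_{\rm HS}\le\|\tilde\Gamma-\Gamma\|_{\rm HS}+3\sqrt B\,\Delta.$$

The theorem now follows from (4.14). ∎

### 4.7. Proofs of Corollaries 3.2 and 3.3

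Here $N_{jk}\asymp n_0(jk)^a+n(m\wedge j^a)(m\wedge k^a)$. Hence $1/N_{jk}\asymp(jk)^{-a}/n+\beta_{jk}$, where

$$\beta_{jk}=\frac{(jk)^{-a}}{n_0}\wedge\Big(\frac{j^{-a}+k^{-a}}{nm}+\frac1{nm^2}\Big).$$

Splitting the minimum into three terms and applying Lemma C.2 gives

$$\sum_{j,k}\beta_{jk}\asymp n_0^{-1/a}(nm)^{-(a-1)/a}+F'.$$

This proves the rate in Corollary 3.2. With $\zeta=n/(n_0m^{a-1})$, we have

$$nF=nn_0^{-a}+\zeta^{1/a},\qquad nF'=\zeta^{1/a}\,m^{-(a-1)/a}\log(\zeta m^{a+1}).$$

Thus $nF\lesssim1$ is equivalent to (1.2). When $\zeta$ is bounded, $nF'\lesssim\zeta^{1/a}$. This completes the proof of Corollary 3.2.

Under the conditions of Corollary 3.3, the same formulas give $F+F'=o(1/n)$. Since every $m_i\ge m$,

$$g(x)\le\frac3{n_0}\wedge\frac3{nmx},\qquad g(x,y)\le\frac3{n_0}\wedge\frac3n\Big(\frac1{mx}+\frac1{my}+\frac1{m^2xy}\Big).$$

So (4.3) is $O(F)$ and (4.13) is $O(F+F')$.

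Let $\bar\Gamma=n^{-1}\sum_{i=1}^nX_i\otimes X_i$. Both $\mathbb E\|\bar X_I-\bar X\|^2$ and $\mathbb E\|\bar\Gamma_I-\bar\Gamma\|_{\rm HS}^2$ are $O(1/|I|-1/n)=O(n_0/n^2)$. Consequently $\hat\mu_\infty-\bar X$ and $\tilde\Gamma-\bar\Gamma$ are $o_p(n^{-1/2})$. Finally, $\bar C=\bar\Gamma-\bar X\otimes\bar X$ is positive semidefinite, so

$$\|\hat C_\infty-\bar C\|_{\rm HS}\le\|\tilde\Gamma-\bar\Gamma\|_{\rm HS}+\|\hat\mu_\infty-\bar X\|\,(\|\hat\mu_\infty\|+\|\bar X\|)=o_p(n^{-1/2}).\qquad∎$$

### 4.8. Proof of Theorem 3.5

*Step 1: unknown eigenfunctions.* Use the family (4.11) with $s=0$. The Haar wavelets integrate to zero, so $\langle X_i,1\rangle=0$. Following a device in [10], multiply by independent uniform signs $\varsigma_i$, and put $X_i'=\varsigma_i(c_*+X_i)$.

The process $X'$ is centered, with covariance $C'=C_0+(c_*+\mu_0)\otimes(c_*+\mu_0)$. This operator has trace at most $3c_*^2$. For $k\ge2$, its $k$th eigenvalue is at most $c_*^2(k-1)^{-a}$. The even moments of $X'$ are those of the Gaussian process $c_*+X$. Hence its law lies in $\mathcal P_a$.

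Data for $X'$ can be simulated from data for $X$, using the responses $\varsigma_i(c_*+Y_{ij})$, because the errors are symmetric. Moreover, $C'1=c_*(c_*+\mu_0)$. Any estimator $\tilde C$ thus gives the estimator $\tilde C1/c_*-c_*$ of $\mu_0$, with error at most $\|\tilde C-C'\|_{\rm HS}/c_*$.

Apply (4.12) conditionally on the signs, and let $K\to\infty$. This gives a lower bound of order $n_0^{-a}$ if $n_0\ge1$, and of order $1$ if $n_0=0$.

*Step 2: the term $\mathcal W_\infty$.* Let $d=n_0\ge1$. Since $N_{jk}\ge d(jk)^a$, we have $\mathcal W_\infty-\mathcal W_d\lesssim d^{-a}$. By Step 1, it suffices to prove a lower bound of order $\mathcal W_d$.

Let $e_1,\dots,e_d$ be Rademacher functions, which are orthonormal and take the values $\pm1$. Put $\xi_j=c_*^2j^{-a}$. For signs $\varsigma=(\varsigma_{jk})_{j\le k\le d}$, let $\Theta$ be the symmetric matrix with

$$\Theta_{jk}=\varsigma_{jk}\delta_{jk},\qquad\delta_{jk}^2=\frac{(jk)^a}{400N_{jk}}\le\frac1{400d}.$$

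Let $\Omega$ be the set of sign vectors with $\|\Theta\|_{\rm op}\le1/2$. For uniform signs and a unit vector $x$, Hoeffding's inequality gives $\mathbb P(|x^\top\Theta x|>1/4)\le2e^{-25d/4}$. The unit sphere has a $1/4$-net of size at most $9^d$, and $\|\Theta\|_{\rm op}$ is at most twice the maximum of $|x^\top\Theta x|$ over this net. So $\Omega$ contains at least $7/8$ of all sign vectors.

For $\varsigma\in\Omega$, take $N(0,\sigma^2)$ errors and a centered Gaussian process with covariance

$$C_\varsigma=\sum_{j,k\le d}\sqrt{\xi_j\xi_k}\,(\mathrm{Id}+\Theta)_{jk}\,e_j\otimes e_k.$$

Its $j$th eigenvalue is at most $\frac32\xi_j$, and $C_\varsigma(t,t)\le\frac32\sum_j\xi_j$. The law therefore belongs to $\mathcal P_a$.

Take two elements of $\Omega$ that differ only at $(j,k)$. For a sampled subject, let $\Sigma,\Sigma'$ be the two covariance matrices of the responses given the locations, and put $\mathbf e_j=(e_j(t_{il}))_l$. For a complete curve, use its coefficient vector instead, and let $\mathbf e_j$ be the $j$th unit vector. As in (4.9),

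$$\xi_j\,\mathbf e_j^\top\Sigma^{-1}\mathbf e_j\le2j^{-a}(m_i\wedge j^a).$$

The eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ are at least $1/3$. For $x\ge1/3$, we have $x-1-\log x\le(x-1)^2/x\le3(x-1)^2$. Also

$$\Sigma'-\Sigma=\pm2\delta_{jk}\sqrt{\xi_j\xi_k}\,(\mathbf e_j\mathbf e_k^\top+\mathbf e_k\mathbf e_j^\top),$$

or half of this if $j=k$. The divergence contributed by subject $i$ is therefore at most

$$\tfrac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F^2\le96\,\delta_{jk}^2\,(jk)^{-a}(m_i\wedge j^a)(m_i\wedge k^a).$$

The sum over $i$ is $96/400<2$.

The $(j,k)$ coefficient of $C_\varsigma$ is a known constant plus $\varsigma_{jk}\sqrt{\xi_j\xi_k}\,\delta_{jk}$. Lemma C.3 gives a lower bound of order $\sum_{j\le k\le d}\xi_j\xi_k\delta_{jk}^2\asymp\mathcal W_d$. ∎

## Appendix A. Supplementary Results: Mean Function Estimation

Assumptions 1 and 2 hold throughout Appendices A and B. Put $B_1=B+\sigma^2$.

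The operator $\Gamma$ is a compression of a rank-one perturbation of $C_0$. Its eigenvalues therefore satisfy $\gamma_k\le A(k-1)^{-a}$ for $k\ge2$. With $A_1=2^aA/(a-1)$, we obtain

$$\operatorname{tr}\Gamma\le B,\qquad\sum_{k>r}\gamma_k\le A_1r^{1-a}\quad(r\ge1). \tag{A.1}$$

**Lemma A.1.** *If $\|f\|=1$, then $\mathbb E[L_i(f)\mid X_i]=\langle X_i,f\rangle$ and $\mathbb E(L_i(f)-\langle X_i,f\rangle)^2\le B_1/m_i$. In particular, for $i\le3q$,*

$$\tilde X_i=P_KX_i+W_i,\qquad\mathbb E[W_i\mid X_i]=0,\qquad\mathbb E\|W_i\|^2\le B_1q^{1-a}. \tag{A.2}$$

*Proof.* Only $m_i<\infty$ needs proof. Given $X_i$, the variables $Y_{ij}f(t_{ij})$ are i.i.d. with mean $\langle X_i,f\rangle$ and second moment $M_f=\int(X_i^2+\sigma^2)f^2$. Minkowski's integral inequality gives $\mathbb EM_f\le(\mathbb EM_f^2)^{1/2}\le B_1$. For (A.2), sum over $\psi_1,\dots,\psi_K$ and use $m_i\ge Kq^{a-1}$. ∎

The next lemma is related to bounds on the reconstruction error of principal components [13]. Its proof combines rank-one updates of a resolvent trace, as in [14], with a recursion for the expected residual trace, as in [5].

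**Lemma A.2.** *For $q\ge1$, $\lambda>0$ and either pilot sample,*

$$\lambda\,\mathbb E\operatorname{tr}\big(\Gamma(\hat\Gamma+\lambda)^{-1}\big)\lesssim\lambda^{1-1/a}+q^{1-a}.$$

*Proof.* We may assume $\Gamma\ne0$. Call the pilot curves $V_1,\dots,V_q$. For $0\le l\le q$, put

$$G_l=q\lambda\Big(q\lambda+\sum_{i\le l}V_i\otimes V_i\Big)^{-1},\qquad R_l=\Gamma^{1/2}G_l\Gamma^{1/2},\qquad u_l=\operatorname{tr}R_l.$$

Then $0\preceq G_l\preceq\mathrm{Id}$, $R_l\preceq\Gamma$ and $0<u_l\le B$. We must bound $\mathbb Eu_q$.

With $V=V_{l+1}$, the Sherman–Morrison formula gives

$$u_l-u_{l+1}=\frac{\|\Gamma^{1/2}G_lV\|^2}{q\lambda+\langle V,G_lV\rangle}.$$

Let $\mathbb E_l$ denote expectation given $V_1,\dots,V_l$, and put $\theta=q\lambda+B_1q^{1-a}$. By (A.2), the denominator has conditional mean at most $u_l+\theta$. Let $X$ be the curve underlying $V$, and put $\zeta=\|\Gamma^{1/2}G_lP_KX\|$. Cauchy–Schwarz, followed by Jensen's inequality given $X$, yields

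$$\mathbb E_l[u_l-u_{l+1}]\ge\frac{(\mathbb E_l\|\Gamma^{1/2}G_lV\|)^2}{u_l+\theta}\ge\frac{(\mathbb E_l\zeta)^2}{u_l+\theta}.$$

Now $\mathbb E_l\zeta^2=\operatorname{tr}R_l^2$. Since $\zeta^2$ is a sum of squared linear functionals of $X$, Assumption 1 and Minkowski's inequality give $\mathbb E_l\zeta^4\le\kappa(\mathbb E_l\zeta^2)^2$. By Hölder's inequality,

$$(\mathbb E_l\zeta)^2\ge\frac{(\mathbb E_l\zeta^2)^3}{\mathbb E_l\zeta^4}\ge\frac{\operatorname{tr}R_l^2}\kappa.$$

Put $p=1/(a-1)$. From $R_l\preceq\Gamma$ and (A.1), we have $u_l\le(r\operatorname{tr}R_l^2)^{1/2}+A_1r^{1-a}$ for every $r\ge1$. Take $r=\lceil(2A_1/u_l)^p\rceil$, which is $O(u_l^{-p})$ because $u_l\le B$. Then $\operatorname{tr}R_l^2\ge u_l^2/(4r)\gtrsim u_l^{2+p}$. So for a constant $c>0$,

$$\mathbb E_lu_{l+1}\le u_l-c\,\phi(u_l),\qquad\phi(u)=\frac{u^{2+p}}{u+\theta}.$$

The function $\phi$ is convex, being the square of a nonnegative convex function divided by a positive affine one. Hence $\bar u_l=\mathbb Eu_l$ satisfies $\bar u_{l+1}\le\bar u_l-c\phi(\bar u_l)$.

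The function $\Phi(u)=u^{-p}+\theta u^{-1-p}$ is convex and satisfies $-\Phi'\ge p/\phi$. It follows that $\Phi(\bar u_{l+1})\ge\Phi(\bar u_l)+cp$, and so $\Phi(\bar u_q)\ge cpq$. One of the two terms of $\Phi(\bar u_q)$ is at least $cpq/2$. Therefore

$$\bar u_q\lesssim q^{1-a}+(\theta/q)^{1-1/a}\lesssim q^{1-a}+\lambda^{1-1/a}.\qquad∎$$

## Appendix B. Supplementary Results: Covariance Function Estimation

**Lemma B.1.** *Let $m_i\ge2$ and $\|f\|=\|f'\|=1$. Put $\tau=\mathbb E\langle X,f\rangle^2$ and $\tau'=\mathbb E\langle X,f'\rangle^2$. Then $Q_i(f,f')-\langle X_i,f\rangle\langle X_i,f'\rangle$ has mean zero given $X_i$, and its second moment is at most a multiple of $(\tau+\tau')/m_i+1/m_i^2$.*

*Proof.* We may assume $m=m_i<\infty$. Put $y=\langle X_i,f\rangle$ and $U_j=Y_{ij}f(t_{ij})-y$, and define $y'$ and $U_j'$ from $f'$ in the same way. Then

$$Q_i(f,f')-yy'=\frac{y'}m\sum_jU_j+\frac ym\sum_jU_j'+\frac1{m(m-1)}\sum_{j\ne l}U_jU_l'.$$

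Given $X_i$, the pairs $(U_j,U_j')$ are i.i.d. and centered. Two terms of the last sum are conditionally uncorrelated unless they have the same index set $\{j,l\}$. With $M_f$ as in Lemma A.1, the conditional second moment is thus at most

$$3\Big(\frac{y'^2M_f+y^2M_{f'}}m+\frac{2M_fM_{f'}}{m(m-1)}\Big).$$

Take expectations and apply Cauchy–Schwarz, using $\mathbb EM_f^2\le B_1^2$, $\mathbb Ey^4\le\kappa\tau^2$ and the analogous bounds for $f'$. ∎

## Appendix C. Technical Results

**Lemma C.1.** *Let $z_i\in[0,1]$, $i\in I$, be not all zero. Put $\omega=1/\sum_iz_i$ and $w_i=\omega z_i$. Then*

$$\sum_i\Big(w_i-\frac1{|I|}\Big)^2+\omega^2\sum_iz_i(1-z_i)=\omega-\frac1{|I|}.$$

*Proof.* The first term equals $\sum_iw_i^2-1/|I|$, and the second equals $\omega-\sum_iw_i^2$. ∎

**Lemma C.2.** *For $a>1$, $0<\lambda\le1$ and $K\in\mathbb N\cup\{\infty\}$,*

$$\sum_{k\le K}(k^{-a}\wedge\lambda)\asymp(K\lambda)\wedge\lambda^{1-1/a},\qquad\sum_{j,k\ge1}\big((jk)^{-a}\wedge\lambda\big)\asymp\lambda^{1-1/a}\log(e/\lambda).$$

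*Proof.* For the first relation, split the sum at $\lambda^{-1/a}$. The double sum equals $\sum_jj^{-a}\sum_k(k^{-a}\wedge\lambda j^a)$. By the first relation, it is of order

$$\sum_{j\le\lambda^{-1/a}}\frac{\lambda^{1-1/a}}j+\sum_{j>\lambda^{-1/a}}j^{-a}.\qquad∎$$

**Lemma C.3 (Assouad's bound on a large subset).** *Let $\Omega\subseteq\{-1,1\}^d$ have at least $\frac78\,2^d$ elements. Let $(\mathbb P_\varsigma)_{\varsigma\in\Omega}$ be laws whose Kullback–Leibler divergence is at most $2$ whenever their indices differ in exactly one coordinate. Then, for all numbers $\delta_k$ and estimators $\tilde\theta_k$,*

$$\max_{\varsigma\in\Omega}\mathbb E_\varsigma\sum_{k\le d}(\tilde\theta_k-\varsigma_k\delta_k)^2\ge\frac3{8e^2}\sum_{k\le d}\delta_k^2.$$

*Proof.* The maximum is at least $2^{-d}$ times the sum over $\Omega$. In each direction $k$, at least $\frac38\,2^d$ edges of the cube have both endpoints in $\Omega$. The $k$th terms at the endpoints $\varsigma,\varsigma'$ of such an edge add up to at least $2\delta_k^2\int\min(d\mathbb P_\varsigma,d\mathbb P_{\varsigma'})$. This is at least $e^{-2}\delta_k^2$, by the inequality $\int\min(d\mathbb P,d\mathbb Q)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ [15, Lemma 2.6]. ∎
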